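\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=22mm]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LB}{\mathcal{L}_B}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Tail equivalence for copulas of Laplace type:\\
polynomial rates from ranks but not from maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two copulas are tail equivalent when their diagonal sections are asymptotically equal at the origin.
For Gaussian and skew normal copulas the diagonal behaves like $e^{\mu}u^{\kappa}\log^{\beta}(1/u)$, and the logarithm makes the usual estimators converge very slowly.
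We study nonparametric classes of copulas defined by a holomorphic expansion near the diagonal, with a remainder that decays like a power of $u$.
Every nonsingular Gaussian or skew normal copula, in any dimension, belongs to one of these classes.
On each class, the triple $(\kappa,\beta,\mu)$ is a H\"older continuous function of the copula in the uniform norm.
Hence it can be estimated from ranks, and tail equivalence can be tested, at a rate polynomial in the sample size $n$.
Although the triple is defined by the diagonal, such a rate is out of reach once each observation is reduced to its largest coordinate, whose distribution function is that diagonal.
With known margins, the minimax error from these maxima is $\exp\{-(\log n)^{2/3+o(1)}\}$ on every sufficiently large class in the family.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in risk management is whether joint extremes are equally likely in two markets, in two periods, or in the two tails of one distribution.
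For a copula $C$ of dimension $d\ge2$, write $F(u)=C(u,\dots,u)$ for its diagonal.
If $F(u)\sim u^{\kappa}\ell(u)$ as $u\downarrow0$ with $\ell$ slowly varying, then $\kappa$ is the \emph{tail order}, and the limit of $\ell$, when it exists, is the \emph{tail order parameter} \citep{LT96,HJ11}.
\citet{KKY24} introduced the problem of measuring and testing \emph{tail equivalence} of two copulas, which we take to mean $F_2(u)/F_1(u)\to1$.
They also ask whether a failure of equivalence is due to the order or to the factor in front of it.

Their inference on the limiting measure requires finite and positive tail order parameters.
This requirement typically fails for Gaussian and skew normal copulas, for which
\begin{equation}\label{eq:triple}
F(u)\sim e^{\mu}\,u^{\kappa}\log^{\beta}(1/u),\qquad u\downarrow0;
\end{equation}
see \citet{HJ11} and \citet{FS16,FS22} for the bivariate case.
We call $\theta(C)=(\kappa,\beta,\mu)$ the \emph{tail triple}.
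Two copulas satisfying \eqref{eq:triple} are tail equivalent if and only if their triples agree.
When $\beta\ne0$, the slope of $\log F(u)$ against $\log u$ approaches $\kappa$ only at the speed $1/\log(1/u)$.
Indeed, \citet{KKY24} report slow convergence and a visible bias in their skew normal simulation.
Under second-order conditions alone, the optimal rates for a tail index are polynomial if the remainder decays like a power \citep{HW84,CK15}, and logarithmic if it decays like a power of the logarithm \citep{D98}.

Since the triple is defined by $F$, it is natural to replace an observation $\bv U_i\sim C$ by its maximum $M_i=\max_jU_{ij}$, which has distribution function $F$.
This reduction, with true or estimated margins, underlies the tail order estimators of \citet{LT96} and \citet{DDFH04}, as well as the measure of \citet{KKY24}.

We show that the logarithmic rates can be overcome without a parametric model, and that the reduction to maxima then loses a great deal.
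We work with increasing classes $\LB$, $B=2,3,\dots$, of copulas that admit near the diagonal the kind of expansion produced by Laplace's method.
Their union contains all nonsingular Gaussian and skew normal copulas, and an infinite-dimensional family of other light-tailed models.
For fixed $B\ge d+5$, our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item From the ranks, with unknown margins, the triple can be estimated uniformly over $\LB$ with error $O(n^{-c})$, for some $c=c(d,B)>0$.
\item From $M_1,\dots,M_n$, with known margins, the minimax error over $\LB$ is $\exp\{-(\log n)^{2/3+o(1)}\}$. This holds separately for each of $\kappa$, $\beta$ and $\mu$.
\item The same rates apply to the differences between two triples that a test of tail equivalence can detect. The rank test has guaranteed level on $\LB$ for every $n$, whatever the dependence between the two samples.
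\end{enumerate}
Thus accuracy $\eps$ costs $\eps^{-O(1)}$ observations if the ranks are kept, and $\exp\{(\log(1/\eps))^{3/2+o(1)}\}$ observations if only the maxima are kept.

The gap has a simple origin.
In these models the higher-order terms of the expansion are free of logarithms along a curve $u_j=e^{-t}t^{-p_j}$, $j=1,\dots,d$, which leaves the diagonal when the $p_j$ differ.
On the diagonal, the $k$th term carries a polynomial of degree up to $k$ in $\log t$.
The first $K$ terms therefore have $K$ unknown coefficients on the curve, and about $K^2/2$ on the diagonal.
To prove (i) we must exploit the curve without knowing it.
To prove (ii) we must determine how well the extra coefficients can conceal a change in the triple.

The H\"older stability of analytic extrapolation is classical; see \citet{DT19} and \citet{T20}.
Observations away from the diagonal are used by \citet{WT13} and \citet{WC24} to describe the joint tail in other directions, but we know of no earlier theorem showing that they are needed for the tail order itself.
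The two-sample tests of \citet{CEL24} and \citet{ENZ26} compare tail copulas or probabilities of extreme sets, and do not estimate the triple.
\citet{S26} orders copulas lexicographically by their tail expansions, including the slowly varying factor, and does not treat estimation.

Section~\ref{sec:class} defines the classes, gives examples and states the continuity properties of the triple.
Section~\ref{sec:inference} contains the statistical results, and Section~\ref{sec:conclusion} discusses their limits.
All proofs are in the Appendix.

\section{Copulas of Laplace type and their tail triples}\label{sec:class}

Throughout, $\|\cdot\|$ is the maximum norm of a vector or the uniform norm of a function, and $\bv1=(1,\dots,1)$.
We consider lower tails; upper tails are handled through the survival copula.

\begin{Definition}\label{def:class}
Let $B\ge2$ be an integer.
A $d$-dimensional copula $C$ belongs to $\LB$ if there are $\kappa,\beta,\mu\in[-B,B]$ and $\bv\nu,\bv p\in[-B,B]^d$ such that, for every $S\ge e^B$, some function $G_S$ has the following properties.
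\begin{enumerate}[label=(\roman*)]
\item $G_S$ is holomorphic on $\{(x,\bv\eta)\in\mathbb C\times\mathbb C^d:|x|<2/\sqrt S,\ \|\bv\eta\|<1/B\}$, and satisfies $|G_S(x,\bv\eta)|\le B(|x|+\|\bv\eta\|)$ there.
\item For $t\in[S,2S]$ and $\bv h\in\R^d$ with $\|\bv h-\bv p\log t\|<\sqrt t/B$, the value $\log C(e^{-t-h_1},\dots,e^{-t-h_d})$ differs by at most $Be^{-S/B}$ from
\begin{equation}\label{eq:model}
\Lambda(t,\bv h)=-\kappa t+\beta\log t+\mu-\bv\nu^{\top}\bv h
+G_S\!\left(\frac1{\sqrt t},\frac{\bv h-\bv p\log t}{\sqrt t}\right).
\end{equation}
\end{enumerate}
We call $\bv p$ a \emph{drift} of $C$, and say that $C$ is of \emph{Laplace type} if $C\in\LB$ for some $B$.
\end{Definition}

Taking $\bv h=\bv0$ gives \eqref{eq:triple}, so the triple is determined by $C$.
The function $G_S$ may change with $S$.
This accommodates divergent series, such as that of the Mills ratio, whose truncation after a number of terms proportional to $S$ leaves an exponentially small error; see \citet{B00} for such Gevrey expansions.
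The definition places no restriction on $C$ outside a neighborhood of the origin.

The main examples are selection distributions \citep{ABG06}.
Let $m\ge d$ and $\gamma>0$, and let $\phi:\R^m\to[0,\infty)$ satisfy the following assumptions:
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} $\phi$ is positive and real analytic on $\R^m\setminus\{\bv0\}$, and $\phi(s\bv z)=s^{\gamma}\phi(\bv z)$ for $s>0$;
\item\label{A2} $\{\phi\le1\}$ is convex, and at every $\bv z\neq\bv0$ the Hessian of $\phi$ is positive definite on the hyperplane orthogonal to $\nabla\phi(\bv z)$.
\end{enumerate}

\begin{Theorem}\label{thm:examples}
Assume \ref{A1} and \ref{A2}.
Let $\bv Z$ have density proportional to $e^{-\phi}$, and let $\bv Y$ have the law of $(Z_1,\dots,Z_d)$ given $Z_{d+1}>0,\dots,Z_m>0$.
Then the copula and the survival copula of $\bv Y$ are of Laplace type.
\end{Theorem}

Positive definite quadratic forms $\phi$ give all nonsingular Gaussian copulas when $m=d$, and all nonsingular skew normal copulas \citep{AD96} when $m=d+1$.
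For the upper tail of a skew normal copula with skewness parameters $\delta_j$, the proof gives $p_j=1/2$ if $\delta_j\ge0$ and $p_j=1$ if $\delta_j<0$.
Drifts with unequal coordinates thus occur in this standard family.

\begin{Remark}\label{rem:xi}
Let $\alpha=\log(F_2/F_1)$.
The measure of \citet{KKY24} is the limit $\xi$, as $u,v\downarrow0$, of $(1-w)\mathsf h_1(\alpha(u)/\log(1/u))+w\mathsf h_2(\alpha(v))$.
Here $w\in[0,1]$, and $\mathsf h_1,\mathsf h_2$ are odd increasing functions with limits $\pm1$, which we take to be Lipschitz.
For copulas of Laplace type, \eqref{eq:triple} shows that the limit exists and that
\begin{equation}\label{eq:xi}
\xi=(1-w)\,\mathsf h_1(\kappa_1-\kappa_2)+w\times
\begin{cases}
\operatorname{sign}(\kappa_1-\kappa_2),&\kappa_1\ne\kappa_2,\\
\operatorname{sign}(\beta_2-\beta_1),&\kappa_1=\kappa_2,\ \beta_1\ne\beta_2,\\
\mathsf h_2(\mu_2-\mu_1),&\kappa_1=\kappa_2,\ \beta_1=\beta_2.
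\end{cases}
\end{equation}
This includes pairs whose tail order parameters are both zero or both infinite.
\end{Remark}

The next theorem is the basis of all our upper bounds.

\begin{Theorem}\label{thm:continuity}
There are $A,c>0$, depending only on $d$ and $B$, such that the following hold for all $C_1,C_2\in\LB$ and $\eps\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item\label{cont:full} (Whole copula) If $\|C_1-C_2\|\le\eps$, then $\|\theta(C_1)-\theta(C_2)\|\le A\eps^{c}$.
\item\label{cont:diag} (Diagonal) If $\|F_1-F_2\|\le\eps$, then $\|\theta(C_1)-\theta(C_2)\|\le A\exp\{-c\,(\log(1/\eps))^{2/3}\}$.
\end{enumerate}
\end{Theorem}

The two copulas need not have the same drift.
Theorem~\ref{thm:maxima} below shows that the exponent $2/3$ cannot be increased when $B\ge d+5$.

\begin{Remark}\label{rem:balanced}
If both drifts are multiples of $\bv1$, the proof of \ref{cont:full} uses only vectors $\bv h$ that are multiples of $\bv1$.
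The H\"older bound then holds under $\|F_1-F_2\|\le\eps$, and Definition~\ref{def:class}(ii) is needed only for such $\bv h$.
This version covers Theorem~\ref{thm:examples} with $m=d$.
It also covers every copula with $F(u)=\lambda u^{\kappa}\{1+O(u^{\rho})\}$ for some $\lambda,\rho>0$, on taking $\bv p=\bv0$, $\bv\nu=\kappa\bv1/d$ and $G_S=0$.
The gap between \ref{cont:full} and \ref{cont:diag} is therefore due to drifts with unequal coordinates.
\end{Remark}

\section{Statistical inference}\label{sec:inference}

We work under the following sampling assumption.
\begin{enumerate}[label=(A.\arabic*)]\setcounter{enumi}{2}
\item\label{A3} For $l=1,2$, the $l$th sample consists of $n\ge2$ independent observations from a distribution with continuous margins and copula $C_l\in\LB$.
\end{enumerate}
The two samples may depend on each other.
In particular, the second may be the negative of the first, in which case tail equivalence is tail symmetry.
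We omit the index $l$ when only one sample is involved.

\subsection{Statistical inference from ranks}\label{sec:ranks}

Let $R_{ij}$ be the rank of the $i$th observation in the $j$th coordinate, and put
\[
\mathsf C_n(\bv u)=\frac1n\#\{i:R_{ij}\le nu_j\text{ for all }j\},\qquad
r_n(a)=(d+1)\left\{\sqrt{\frac{\log(2n^d/a)}{2n}}+\frac dn\right\}.
\]

\begin{Definition}\label{def:procedures}
\begin{enumerate}[label=(\roman*)]
\item Take the smallest integer $B'\ge2$ for which $\mathcal L_{B'}$ contains a copula within uniform distance $r_n(1/n)$ of $\mathsf C_n$.
The estimator $\hat\theta_n$ is the triple of any such member of $\mathcal L_{B'}$, and is $\bv 0$ if no such $B'$ exists.
\item For a given $B$ and a level $a\in(0,1)$, let
\[
\Theta_l=\{\theta(C'):C'\in\LB,\ \|C'-\mathsf C_n^{(l)}\|\le r_n(a/2)\},\qquad l=1,2.
\]
The test rejects tail equivalence when $\Theta_1\cap\Theta_2=\emptyset$.
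\end{enumerate}
\end{Definition}

The ranks take finitely many values, so both procedures are measurable.
The estimator requires neither a threshold nor knowledge of $B$ or $\bv p$.

\begin{Theorem}\label{thm:ranks}
There are $A,c>0$, depending only on $d$ and $B$, such that the following hold under \ref{A3}.
\begin{enumerate}[label=(\alph*)]
\item (Estimation) $\Prob(\|\hat\theta_n-\theta(C)\|\le An^{-c})\ge1-1/n$.
\item (Level) If $C_1$ and $C_2$ are tail equivalent, the test rejects with probability at most $a$.
\item (Power) If $a\ge1/n$ and $\|\theta(C_1)-\theta(C_2)\|>An^{-c}$, the test rejects with probability at least $1-a$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
With probability at least $1-a$, both sets $\Theta_l$ cover the true triples.
Their coordinate projections therefore show, with simultaneous confidence, in which of $\kappa$, $\beta$ and $\mu$ a difference has been established.
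To estimate $\xi$, insert the estimated differences in \eqref{eq:xi}, setting those of $\kappa$ and $\beta$ to zero when their modulus is below $1/\log n$.
For a fixed pair of copulas this selects the correct case with probability tending to one, so the error is $O_{\Prob}(n^{-c})$.
This last bound is pointwise in the pair.
\end{Remark}

\subsection{Statistical inference from maxima}\label{sec:maxima}

We now turn to the following observation scheme.
\begin{enumerate}[label=(A.\arabic*)]\setcounter{enumi}{3}
\item\label{A4} The margins are known, the two samples are independent, and only the maxima $M_i^{(l)}=\max_jU_{ij}^{(l)}$ of the observations on the uniform scale are recorded.
\end{enumerate}
Let $\mathsf F_n$ be the empirical distribution function of the maxima after rounding them up to multiples of $1/n$.
Define an estimator $\tilde\theta_n$ and a test as in Definition~\ref{def:procedures}, comparing diagonals with $\mathsf F_n$ instead of copulas with $\mathsf C_n$.
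Let $\Pi$ denote the independence copula.

\begin{Theorem}\label{thm:maxima}
There are $A,c>0$, depending only on $d$ and $B$, such that the following hold under \ref{A3} and \ref{A4}.
\begin{enumerate}[label=(\alph*)]
\item\label{max:upper} (Upper bound) Theorem~\ref{thm:ranks} holds for these procedures with $\exp\{-c(\log n)^{2/3}\}$ in place of $n^{-c}$.
\item\label{max:lower} (Lower bound) Let $B\ge d+5$ and choose one of the three coordinates of the triple.
For every large $n$ there is $C_n^*\in\LB$ whose triple differs from that of $\Pi\in\LB$ in this coordinate only, by an amount
\[
\eps_n\ge\exp\{-A(\log n\,\log\log n)^{2/3}\},
\]
while the laws of $(M_1,\dots,M_n)$ under $C_n^*$ and $\Pi$ are within $A/n$ in total variation.

Consequently, every estimator of this coordinate errs by at least $\eps_n/2$ with probability at least $1/2-A/n$ under one of the two copulas.
Every test of tail equivalence with level $a$ on $\LB$ has power at most $a+A/n$ against $(\Pi,C_n^*)$.
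\end{enumerate}
\end{Theorem}

Since $\eps_n=n^{-o(1)}$, the rank test with $a=1/n$ detects these same alternatives with probability tending to one.
The copulas $\Pi$ and $C_n^*$ satisfy Definition~\ref{def:class} with zero remainder and the common drift $(0,1,0,\dots,0)$.
The lower bound therefore persists when the drift is known and the expansion converges.

\section{Concluding remarks}\label{sec:conclusion}

For copulas of Laplace type, a logarithmic factor in the tail does not force logarithmic rates.
A uniform polynomial rate, however, requires information that the maxima do not contain.

The results have several limits.
The exponent $c$ given by our proof is very small, and its best value is open.
The procedures search over an infinite-dimensional class, and we make no claim about their computation or their accuracy in moderate samples.
The level of the test is guaranteed only on the class $\LB$ used to define it.
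The two bounds in Theorem~\ref{thm:maxima} differ by a factor $(\log\log n)^{2/3}$ in the exponent.
Finally, the lower bound is a minimax statement over $\LB$ and concerns the maxima $M_i$.
It is not asserted for a parametric subfamily, nor for maxima of ranks, whose law also depends on the copula off the diagonal.

\begin{thebibliography}{99}\small
\bibitem[Arellano-Valle et~al.(2006)]{ABG06} R.~B. Arellano-Valle, M.~D. Branco, M.~G. Genton, A unified view on skewed distributions arising from selections, Canadian Journal of Statistics 34 (2006) 581--601.
\bibitem[Azzalini and Dalla~Valle(1996)]{AD96} A.~Azzalini, A.~Dalla Valle, The multivariate skew-normal distribution, Biometrika 83 (1996) 715--726.
\bibitem[Balser(2000)]{B00} W.~Balser, Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations, Springer, 2000.
\bibitem[Can et~al.(2024)]{CEL24} S.~U. Can, J.~H.~J. Einmahl, R.~J.~A. Laeven, Two-sample testing for tail copulas with an application to equity indices, Journal of Business \& Economic Statistics 42 (2024) 147--159.
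\bibitem[Carpentier and Kim(2015)]{CK15} A.~Carpentier, A.~K.~H. Kim, Adaptive and minimax optimal estimation of the tail coefficient, Statistica Sinica 25 (2015) 1133--1144.
\bibitem[Coman and Poletsky(2003)]{CP03} D.~Coman, E.~A. Poletsky, Bernstein--Walsh inequalities and the exponential curve in $\mathbb C^2$, Proceedings of the American Mathematical Society 131 (2003) 879--887.
\bibitem[Demanet and Townsend(2019)]{DT19} L.~Demanet, A.~Townsend, Stable extrapolation of analytic functions, Foundations of Computational Mathematics 19 (2019) 297--331.
\bibitem[Draisma et~al.(2004)]{DDFH04} G.~Draisma, H.~Drees, A.~Ferreira, L.~de Haan, Bivariate tail estimation: dependence in asymptotic independence, Bernoulli 10 (2004) 251--280.
\bibitem[Drees(1998)]{D98} H.~Drees, Optimal rates of convergence for estimates of the extreme value index, Annals of Statistics 26 (1998) 434--448.
\bibitem[Engelke et~al.(2026)]{ENZ26} S.~Engelke, P.~Naveau, C.~Zhou, A Kullback--Leibler divergence test for multivariate extremes: theory and practice, arXiv:2602.02316 (2026).
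\bibitem[Fung and Seneta(2016)]{FS16} T.~Fung, E.~Seneta, Tail asymptotics for the bivariate skew normal, Journal of Multivariate Analysis 144 (2016) 129--138.
\bibitem[Fung and Seneta(2022)]{FS22} T.~Fung, E.~Seneta, Tail asymptotics for the bivariate skew normal in the general case, arXiv:2210.01284 (2022).
\bibitem[Hall and Welsh(1984)]{HW84} P.~Hall, A.~H. Welsh, Best attainable rates of convergence for estimates of parameters of regular variation, Annals of Statistics 12 (1984) 1079--1084.
\bibitem[Hashorva and H\"usler(2003)]{HH03} E.~Hashorva, J.~H\"usler, On multivariate Gaussian tails, Annals of the Institute of Statistical Mathematics 55 (2003) 507--522.
\bibitem[Hua and Joe(2011)]{HJ11} L.~Hua, H.~Joe, Tail order and intermediate tail dependence of multivariate copulas, Journal of Multivariate Analysis 102 (2011) 1454--1471.
\bibitem[Koike et~al.(2024)]{KKY24} T.~Koike, S.~Kato, T.~Yoshiba, Measuring and testing tail equivalence, arXiv:2407.14349 (2024).
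\bibitem[Ledford and Tawn(1996)]{LT96} A.~W. Ledford, J.~A. Tawn, Statistics for near independence in multivariate extreme values, Biometrika 83 (1996) 169--187.
\bibitem[Nolde(2014)]{N14} N.~Nolde, Geometric interpretation of the residual dependence coefficient, Journal of Multivariate Analysis 123 (2014) 85--95.
\bibitem[Ransford(1995)]{R95} T.~Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.
\bibitem[Siburg(2026)]{S26} K.~F. Siburg, Comparing and measuring intermediate tail dependence, arXiv:2610.35325 (2026).
\bibitem[Sidi(2003)]{S03} A.~Sidi, Practical Extrapolation Methods, Cambridge University Press, 2003.
\bibitem[Trefethen(2020)]{T20} L.~N. Trefethen, Quantifying the ill-conditioning of analytic continuation, BIT Numerical Mathematics 60 (2020) 901--915.
\bibitem[Wadsworth and Campbell(2024)]{WC24} J.~L. Wadsworth, R.~Campbell, Statistical inference for multivariate extremes via a geometric approach, Journal of the Royal Statistical Society Series B 86 (2024) 1243--1265.
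\bibitem[Wadsworth and Tawn(2013)]{WT13} J.~L. Wadsworth, J.~A. Tawn, A new representation for multivariate tail probabilities, Bernoulli 19 (2013) 2689--2714.
\end{thebibliography}

\appendix
\section{Proofs}

The letters $A$ and $c$ denote positive constants that may change from line to line.
These constants, those implied by $O(\cdot)$, and the meaning of ``large'' depend only on $d$ and $B$.
The exception is Section~\ref{app:examples}, where they depend on $\phi$ and on the orthant under consideration.

\subsection{Proof of Theorem~\ref{thm:examples}}\label{app:examples}

Let $\bv b\in[-\infty,\infty)^m$ have a positive coordinate.
By \ref{A2} the sublevel sets of $\phi$ are strictly convex, so $\phi$ has a unique minimizer $\bv a\ne\bv0$ on $\{\bv z\ge\bv b\}$.
Put
\[
\bv\tau=\nabla\phi(\bv a),\qquad I=\{i:\tau_i>0\},\qquad q=\frac{m+|I|}2-\frac m\gamma .
\]
By minimality, $\bv\tau\ge\bv0$, and $\tau_i=0$ whenever $a_i>b_i$.
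Euler's identity gives $\bv\tau^\top\bv a=\gamma\phi(\bv a)>0$.
The use of such a minimizer for first-order asymptotics is standard \citep{HH03,N14}.
We need a version with an exponentially small error.

\begin{Lemma}\label{lem:orthant}
There are $c_0\in\R$ and $\rho>0$ with the following property.
For every large $S$ there is a holomorphic function $H_S$ on $\{|x|<2/\sqrt S,\ \|\bv\omega\|<\rho\}$, real at real points and bounded in modulus by $A(|x|+\|\bv\omega\|)$, such that
\[
\log\Prob\{\bv Z>t^{1/\gamma}(\bv b+x\bv\omega)\}
=-\phi(\bv a)t-q\log t+c_0-\frac{\bv\tau^\top\bv\omega}{x}+H_S(x,\bv\omega)+O(e^{-\rho S})
\]
uniformly in $t\in[S,2S]$ and real $\bv\omega$ with $\|\bv\omega\|<\rho$, where $x=t^{-1/2}$.
\end{Lemma}

\begin{proof}
The probability is a constant multiple of $t^{m/\gamma}\int_{\bv z>\bv b+x\bv\omega}e^{-t\phi(\bv z)}\dd\bv z$.
Substitute $\bv z=\bv a+x\bv w$ with $\bv w=\bv\omega+(x\bv y_I,\bv y_{I^c})$.
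The Jacobian is $x^{m+|I|}$.
For $\bv z$ near $\bv a$, Taylor's formula gives
\[
t\phi(\bv z)=t\phi(\bv a)+\frac{\bv\tau^\top\bv\omega}x+\bv\tau_I^\top\bv y_I+Q,\qquad
Q=\int_0^1(1-s)\,\bv w^\top\nabla^2\phi(\bv a+sx\bv w)\,\bv w\dd s .
\]
For a small $\eps>0$ let
\[
\mathcal Y_S=\{\bv y:\ y_i>0\text{ whenever }a_i=b_i,\quad\|\bv y_I\|<\eps S,\quad\|\bv y_{I^c}\|<\eps\sqrt S\}.
\]
This set lies in the domain of integration if $\eps$ is below every positive $a_i-b_i$.
On the rest of the domain, $\bv z-x\bv\omega$ is a point of the orthant at distance at least $\eps/2$ from $\bv a$.
Hence $\phi(\bv z)\ge\phi(\bv a)+c$ there, for $\|\bv\omega\|<1$ and large $S$.
The integral of $e^{-t\phi}$ over that part is at most $e^{-(t-1)(\phi(\bv a)+c)}\int e^{-\phi}$.
The probability is therefore a constant multiple of
\[
t^{-q}e^{-t\phi(\bv a)-\bv\tau^\top\bv\omega/x}\{J_S(x,\bv\omega)+O(e^{-cS})\},\qquad
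J_S(x,\bv\omega)=\int_{\mathcal Y_S}e^{-\bv\tau_I^\top\bv y_I-Q}\dd\bv y .
\]

Now let $x$ and $\bv\omega$ be complex, with $|x|<2/\sqrt S$ and $\|\bv\omega\|<1$.
On $\mathcal Y_S$ we have $\|x\bv w\|\le5\eps$, so $Q$ is holomorphic in $(x,\bv\omega)$ and equals $\frac12\bv w^\top\nabla^2\phi(\bv a)\bv w+O(\eps\|\bv w\|^2)$.
The real vector $(\bv0,\bv y_{I^c})$ is orthogonal to $\bv\tau$, and its squared distance from $\bv w$ is at most $2+8\eps\|\bv y_I\|$.
By \ref{A2},
\[
\Re Q\ge c\|\bv y_{I^c}\|^2-A(1+\eps\|\bv y_I\|),
\]
where $A$ and $c$ do not depend on $\eps$ once it is small.
Fix $\eps$ small enough that the integrand of $J_S$ is bounded by $A\exp(-c\|\bv y_I\|-c\|\bv y_{I^c}\|^2)$.
Its first derivatives in $(x,\bv\omega)$ obey the same bound multiplied by a fixed polynomial in $\|\bv y\|$.
Thus $J_S$ is holomorphic, and
\[
|J_S(x,\bv\omega)-J_S(0,\bv0)|\le A(|x|+\|\bv\omega\|),\qquad J_S(0,\bv0)=J_\infty+O(e^{-cS}),
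\]
where $J_\infty\in(0,\infty)$ is the untruncated integral at $(0,\bv0)$.
Take $\rho$ small and $H_S=\log\{J_S/J_S(0,\bv0)\}$.
\end{proof}

The vector $-\bv Y$ has the same form as $\bv Y$, so it suffices to treat the survival copula.
For $j\le d$, apply Lemma~\ref{lem:orthant} to the vector whose $j$th coordinate is $b_j>0$, whose coordinates beyond the $d$th are $0$, and whose other coordinates are $-\infty$.
By homogeneity we can choose $b_j$ so that the minimum of $\phi$ is $1$.
By Euler's identity, the $j$th coordinate of the gradient at the minimizer is then $\gamma_j=\gamma/b_j>0$.
Writing $p_j$ for the corresponding value of $q$, we obtain
\begin{equation}\label{eq:margin}
\log\Prob\{Y_j>t^{1/\gamma}(b_j+x\omega)\}
=-t-p_j\log t+c_j-\frac{\gamma_j\omega}x+H_{S,j}(x,\omega)+O(e^{-\rho S}).
\end{equation}
We use one $\rho$ for all applications of the lemma.

We want \eqref{eq:margin} to equal $-t-h_j$.
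With $\eta_j=x(h_j-p_j\log t)$ and the remainder omitted, this equation reads
\begin{equation}\label{eq:fixed}
\omega=\gamma_j^{-1}\bigl[\eta_j+x\{c_j+H_{S,j}(x,\omega)\}\bigr].
\end{equation}
For large $S$ and complex $x,\eta_j$ with $|x|<2/\sqrt S$ and $|\eta_j|<\gamma_j\rho/4$, the right side is a contraction of the disc $|\omega|\le\rho/2$.
Its fixed point $\omega_j(x,\eta_j)$ is holomorphic, real at real points, and $O(|x|+|\eta_j|)$.
Near the fixed point, the right side of \eqref{eq:margin} without its remainder has slope at most $-\gamma_j/(2x)$ in $\omega$.
By the intermediate value theorem, the exact equation has a solution within $O(xe^{-\rho S})$ of $\omega_j$.

Finally apply Lemma~\ref{lem:orthant} to $\bv b=(b_1,\dots,b_d,0,\dots,0)$ at these exact solutions, with the other coordinates of $\bv\omega$ equal to zero.
Replacing the exact solutions by the $\omega_j$ changes the result by $O(e^{-\rho S})$.
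Substituting \eqref{eq:fixed} into $\bv\tau^\top\bv\omega/x$ gives \eqref{eq:model}, with a constant $\mu$ independent of $S$ and
\[
\kappa=\phi(\bv a),\quad\nu_j=\frac{\tau_j}{\gamma_j},\quad\beta=\bv\nu^\top\bv p-q,\quad
G_S=H_S(x,\bv\omega)-\sum_{j\le d}\nu_jH_{S,j}(x,\omega_j).
\]
Definition~\ref{def:class} holds for all sufficiently large $B$. \qed

\subsection{Proof of Theorem~\ref{thm:continuity}}

We use the following consequence of the two-constants theorem \citep[Section~4.3]{R95}.
Let $\Omega$ be an open disc or rectangle, $J\subset\Omega$ a compact segment of positive length, and $\Omega'\subset\Omega$ a compact set.
There is $\varpi\in(0,1)$, unchanged by translating or scaling the configuration, such that every bounded holomorphic $f$ on $\Omega$ satisfies
\begin{equation}\label{eq:two}
\sup_{\Omega'}|f|\le\bigl(\sup_\Omega|f|\bigr)^{1-\varpi}\bigl(\sup_J|f|\bigr)^{\varpi}.
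\end{equation}

Put $S=\log(1/\eps)/(4B)$.
The triples are bounded, so we may assume that $S$ is large.
Let $G_l$ and $\Lambda_l$ be the functions of Definition~\ref{def:class} for $C_l$ at this $S$.
Write $\delta_\kappa=\kappa_1-\kappa_2$, and define $\delta_\beta$, $\delta_\mu$ and $\bv\delta_\nu$ likewise.

Consider a real point $(t,\bv h)$ to which Definition~\ref{def:class}(ii) applies for both copulas.
Both copulas exceed $e^{-3BS}$ there.
If they differ there by at most $\eps=e^{-4BS}$, their logarithms differ by at most $e^{-BS}$, and so
\begin{equation}\label{eq:close}
|\Lambda_1(t,\bv h)-\Lambda_2(t,\bv h)|\le(2B+1)e^{-S/B}.
\end{equation}
From now on $L=\log t$ is a complex variable and $x=e^{-L/2}$.
Note that $x$ has period $4\pi\ii$ in $L$.
Let $\mathcal R=\{L:|\Re L-\log S|<1,\ |\Im L|<14\}$.

\paragraph{Proof of \ref{cont:full}.}
Let $\bv\Delta=\bv p_1-\bv p_2$ and $r=1/(32B^2)$, and fix $\bv h_0\in\{\bv0,\bv p_1\}$.
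Define
\[
g_l(x,s)=G_l(x,x\bv h_0+xs\bv\Delta),\qquad l=1,2.
\]
As a function of $(x,v)$ with $v=xs$, each $g_l$ is holomorphic and bounded by $2$ on $\{|x|<2/\sqrt S,\ |v|<8r\}$, and vanishes at $(0,0)$.
On the surface $\bv h=\bv h_0+L\bv p_1+s\bv\Delta$ we have $\bv h-L\bv p_2=\bv h_0+(s+L)\bv\Delta$.
There $\Lambda_1-\Lambda_2$ equals
\begin{equation}\label{eq:D}
D(L,s)=-\delta_\kappa e^L+b_1L+b_0-s\,\bv\delta_\nu^\top\bv\Delta+g_1(x,s)-g_2(x,s+L),
\end{equation}
where $b_1=\delta_\beta-\bv\delta_\nu^\top\bv p_1$ and $b_0=\delta_\mu-\bv\delta_\nu^\top\bv h_0$.

The function $D$ is holomorphic and $O(S)$ for $L\in\mathcal R$ and $|s|<4r\sqrt S$.
It obeys \eqref{eq:close} when, in addition, $s$ is real and $L\in[\log S,\log2S]$.
Applying \eqref{eq:two} first in $s$ and then in $L$, we obtain
\begin{equation}\label{eq:Dsmall}
|D(L,s)|\le\delta:=e^{-cS}\qquad\text{for }\ \Re L=\log S,\quad|\Im L|\le4\pi,\quad|s|\le3r\sqrt S.
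\end{equation}
We decrease $c$ if necessary so that $\delta\ge e^{-rS/2}$.

\emph{Step 1: $g_2$ is nearly periodic in $s$.}
Let $E(x,s)=g_2(x,s+4\pi\ii)-g_2(x,s)$.
By \eqref{eq:D},
\[
D(L,s-L)-D(L+4\pi\ii,s-L)=E(x,s)-4\pi\ii b_1 .
\]
As $L$ runs from $\log S-4\pi\ii$ to $\log S$, the point $x$ runs over the circle $|x|=S^{-1/2}$.
Hence $|E-4\pi\ii b_1|\le2\delta$ when $|x|=S^{-1/2}$ and $|xs|\le2r$.
In the variables $(x,v)$, the shift of $s$ is $v\mapsto v+4\pi\ii x$.
So $E$ is holomorphic near the polydisc $\{|x|\le S^{-1/2},\ |v|\le2r\}$ and vanishes at $x=0$.
The maximum principle in $x$, for fixed $v$, gives
\begin{equation}\label{eq:periodic}
4\pi|b_1|\le2\delta,\qquad|E(x,s)|\le4\delta\quad\text{whenever }|x|\le S^{-1/2}\text{ and }|xs|\le2r .
\end{equation}

\emph{Step 2: $g_2$ is nearly constant in $s$ when $|x|=1/S$.}
For such $x$, the bound \eqref{eq:periodic} holds on the much larger disc $|s|\le2rS$.
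The kernel $1/\{16\sinh^2(w/4)\}$ has period $4\pi\ii$ and equals $w^{-2}+O(1)$ near $0$.
For $|s|\le3\log S$, the residue theorem therefore gives
\[
\partial_sg_2(x,s)=\frac1{2\pi\ii}\oint\frac{g_2(x,s+w)}{16\sinh^2(w/4)}\dd w,
\]
where the contour is the boundary of $\{|\Re w|\le rS,\ |\Im w|\le2\pi\}$.
On the horizontal sides, $|\sinh(w/4)|=\cosh(\Re w/4)$.
By \eqref{eq:periodic}, their contributions cancel up to $O(\delta)$.
The vertical sides contribute $O(e^{-rS/2})$.
It follows that
\begin{equation}\label{eq:constant}
|g_2(x,s)-g_2(x,0)|\le A\delta\log S\qquad\text{for }|x|=1/S,\quad|s|\le3\log S.
\end{equation}

\emph{Step 3: recovering the triple.}
For $j\in\{0,1\}$ and $y\in[\log S,2\log S]$, put
\[
I_j(y)=\int_y^{y+4\pi\ii}g_2(e^{-L/2},L)\,e^{-jL}\dd L .
\]
Each $g_l(x,0)$ is a power series in $x$ without constant term, so
\begin{equation}\label{eq:zero}
\int_y^{y+4\pi\ii}g_l(e^{-L/2},0)\,e^{-jL}\dd L=0,\qquad l=1,2.
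\end{equation}
Together with \eqref{eq:constant}, this gives $I_j(2\log S)=O(\delta\log S)$.
Cauchy's theorem on the rectangle between the two paths of integration, combined with \eqref{eq:periodic}, gives
\[
|I_j(\log S)-I_j(2\log S)|\le\int_{\log S}^{2\log S}|E(e^{-y/2},y)|\dd y\le4\delta\log S .
\]
Thus $I_j(\log S)=O(\delta\log S)$.

Now integrate $D(L,0)e^{-jL}$ from $\log S$ to $\log S+4\pi\ii$.
By \eqref{eq:Dsmall} the integral is $O(\delta)$.
By \eqref{eq:D}, \eqref{eq:zero} and the bounds on $b_1$ and $I_j(\log S)$, it equals $4\pi\ii b_0+O(\delta\log S)$ for $j=0$, and $-4\pi\ii\delta_\kappa+O(\delta\log S)$ for $j=1$.
Hence $\delta_\kappa$, $b_0$ and $b_1$ are all $O(\delta\log S)$.

The choice $\bv h_0=\bv0$ bounds $\delta_\mu$.
The choice $\bv h_0=\bv p_1$ then bounds $\bv\delta_\nu^\top\bv p_1$, and hence $\delta_\beta=b_1+\bv\delta_\nu^\top\bv p_1$.
Since $\delta\log S\le A\eps^c$, part \ref{cont:full} follows.

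\paragraph{Proof of \ref{cont:diag}.}
Take $\bv h=\bv0$ and write $L=\log S+z$.
Then $\Lambda_1-\Lambda_2$ equals
\[
D(z)=-\delta_\kappa Se^z+\delta_\beta(z+\log S)+\delta_\mu+g(x,xL),\qquad
g(x,v)=G_1(x,-v\bv p_1)-G_2(x,-v\bv p_2).
\]
The function $g$ is holomorphic and bounded on $\{|x|<2/\sqrt S,\ |v|<B^{-2}\}$, and $g(0,0)=0$.

\emph{Step 1: propagation of smallness.}
Let $R=S^{2/5}$.
On $\{\Re z>-1,\ |z|<2R\}$ we have $|xL|=O(S^{-1/10})$.
So $H(z)=D(z)e^{-z}/(AS)$ is holomorphic there, and $|H|\le1$ for a suitable $A$.
By \eqref{eq:close} and \eqref{eq:two} on $\mathcal R$, we have $|H|\le e^{-cS}$ for $|z|\le1/2$.

Consider the half-annulus $\{\Re z>0,\ 1/2<|z|<R\}$.
The harmonic function $\frac12\Re(1/z-z/R^2)$ is at most $1$ on the inner arc and vanishes on the rest of the boundary.
It is at least $3/(8z)$ for real $z\in[1,R/2]$.
The maximum principle for $\log|H|$ gives a constant $c_1>0$ with
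\begin{equation}\label{eq:propagate}
|D(z)|\le AS\exp(z-c_1S/z),\qquad1\le z\le R/2 .
\end{equation}

\emph{Step 2: truncation.}
Let $K=\lfloor(c_1S/120)^{1/3}\rfloor$ and $z\in[10K,20K]$.
Then $c_1S/z\ge6K^2$, so \eqref{eq:propagate} gives $|D(z)|\le e^{-5K^2}$ for large $S$.
Expand
\[
g(x,xL)=\sum_{k\ge1}x^kP_k(L),
\]
where $P_k$ is a polynomial of degree at most $k$.
For fixed $L$ in the present range, Cauchy's estimate on the circle of radius $S^{-1/2}$ gives $|P_k(L)|\le AS^{k/2}$.
The $k$th term is therefore at most $Ae^{-kz/2}\le Ae^{-5Kk}$ in modulus.
Let $\Psi$ be $D$ with the terms $k>K$ removed.
Then $|\Psi|\le Ae^{-5K^2}$ on $[10K,20K]$.

\emph{Step 3: elimination.}
We remove the remaining terms by Richardson extrapolation with repeated factors; see \citet{S03}.
Let $\mathsf Ef(z)=f(z+1/K)$, $q_k=e^{-k/(2K)}$ and
\[
\mathcal T=\prod_{k=1}^K\left(\frac{\mathsf E-q_k}{1-q_k}\right)^{k+1}.
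\]
The operator $\mathcal T$ annihilates $x^kP_k(L)$ for $k\le K$, and involves shifts of at most $2K$.
The sum of the moduli of its coefficients is at most
\[
\prod_{k=1}^K\coth\left(\frac k{4K}\right)^{k+1}\le\prod_{k=1}^K\left(\frac{5K}k\right)^{2k}\le e^{4K^2}.
\]
Moreover $\mathcal T1=1$, $\mathcal Tz=z+m_1$ and $\mathcal Te^z=m_2e^z$, where $0\le m_1\le8K$ and $m_2\ge1$.
Applying $\mathcal T$ to $\Psi$ yields
\[
|-\delta_\kappa Sm_2e^z+\delta_\beta(z+m_1+\log S)+\delta_\mu|\le Ae^{-K^2},\qquad z=10K,\ 10K+1,\ 10K+2 .
\]
The second difference shows that the first term is $O(e^{-K^2})$ at these points, and hence so is $\delta_\kappa$.
The first difference then gives $\delta_\beta=O(e^{-K^2})$, and finally $\delta_\mu=O(Ke^{-K^2})$.
Since $K^2\ge c(\log(1/\eps))^{2/3}$, part \ref{cont:diag} follows. \qed

\subsection{Proofs of Theorems~\ref{thm:ranks} and~\ref{thm:maxima}\ref{max:upper}}

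Let $V$ be the uniform distance between $C$ and the empirical distribution function of the observations $\bv U_i$ on the uniform scale.
Apply Hoeffding's inequality on the grid $\{1/n,\dots,1\}^d$.
By monotonicity and the Lipschitz property of $C$, we have $V\le r_n(a)/(d+1)$ with probability at least $1-a$.
Since $|R_{ij}/n-U_{ij}|\le V$, we also have $\|\mathsf C_n-C\|\le(d+1)V$.
This proves the first of the bounds
\begin{equation}\label{eq:band}
\Prob\{\|\mathsf C_n-C\|>r_n(a)\}\le a,\qquad\Prob\{\|\mathsf F_n-F\|>r_n(a)\}\le a .
\end{equation}
The second follows in the same way from the diagonal points of the grid.

On the event $\|\mathsf C_n-C\|\le r_n(1/n)$, the integer $B'$ in Definition~\ref{def:procedures} exists and is at most $B$.
The selected copula then lies in $\LB$ and is within $2r_n(1/n)$ of $C$.
Theorem~\ref{thm:continuity}\ref{cont:full} gives the estimation bound.

By \eqref{eq:band} and the union bound, with probability at least $1-a$ we have $\|\mathsf C_n^{(l)}-C_l\|\le r_n(a/2)$ for both $l$.
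On this event $\theta(C_l)\in\Theta_l$, which gives the level.
On the same event, every point of $\Theta_l$ is within $A\{2r_n(a/2)\}^c$ of $\theta(C_l)$.
Since $r_n(a/2)=O(n^{-1/3})$ for $a\ge1/n$, this gives the power.

The same argument, with $\mathsf F_n$ and Theorem~\ref{thm:continuity}\ref{cont:diag}, proves Theorem~\ref{thm:maxima}\ref{max:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:maxima}\ref{max:lower}}

A polynomial in two variables can be unusually small along a transcendental curve \citep{CP03}.
We need such a polynomial for the curve $(e^{-z},ze^{-z})$, with the additional property that its constant term is not too small compared with its other coefficients.

\begin{Lemma}\label{lem:hidden}
For every large integer $N$ there is a distribution function on $[0,\infty)$ of the form
\[
\varphi(z)=1+\sum_{k\ge N+2}e^{-kz}P_k(z),
\]
where the sum is finite and the $P_k$ are real polynomials of degree less than $N$, such that:
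\begin{enumerate}[label=(\roman*)]
\item the moduli of all coefficients of all the $P_k$ sum to at most $e^{10N^2}$;
\item $\varphi(z)\le\exp\{-N^3/(25z)\}$ for $1\le z\le N/40$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $M=N^3$, and for $i=1,\dots,M$ put
\[
s_i=\frac{i^2}M+\min\left(\frac iN,N\right)+N+2,\qquad k_i=\lceil s_i\rceil .
\]
Then $N+2\le k_i\le(i^2+9N^4)/M$.
Consecutive $s_i$ differ by at least $1/N$, through the second term when $i<N^2$ and through the first term otherwise.
Hence
\begin{equation}\label{eq:spacing}
|s_i-s_j|\ge\max\left(\frac{|i^2-j^2|}M,\frac{|i-j|}N\right),
\end{equation}
and each integer occurs at most $N$ times among the $k_i$.

Let $\varphi$ be the distribution function of a sum of independent exponential variables with rates $k_1,\dots,k_M$.
Its Laplace transform is
\[
\mathcal F(\zeta)=\int_0^\infty e^{-\zeta z}\varphi(z)\dd z=\frac1\zeta\prod_{i=1}^M\frac{k_i}{k_i+\zeta}.
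\]
Partial fractions give the stated form of $\varphi$, with
\[
P_k(z)=\frac1{2\pi\ii}\oint_{|\zeta+k|=1/2}\mathcal F(\zeta)e^{(\zeta+k)z}\dd\zeta,\qquad k\in\{k_1,\dots,k_M\}.
\]
Expanding the exponential shows that the moduli of the coefficients of $P_k$ sum to at most the maximum of $|\mathcal F|$ on this circle.

Let $k=k_j$, let $\zeta$ lie on the circle, and put $d_i=|s_i-s_j|$ for $i\ne j$.
Since the $k_i$ are integers,
\[
|k_i+\zeta|\ge\max(d_i-3/2,\,1/2)\ge\frac{d_i}{1+6/d_i}.
\]
By \eqref{eq:spacing},
\[
|\mathcal F(\zeta)|\le2k_j\prod_{i\ne j}\left(1+\frac{9N^4}{i^2}\right)\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\left(1+\frac{6N}{|i-j|}\right).
\]
The first product is at most $e^{3\pi N^2}$, by the product formula for $\sinh$.
The second equals $2(M!)^2/\{(M-j)!\,(M+j)!\}$, which is at most $2$.
The third is at most $e^{12N(1+\log M)}$.
There are at most $M$ circles, $k_j=O(M)$ and $3\pi<10$, so (i) follows for large $N$.

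For (ii), let $J=\lfloor M/(12z)\rfloor$, so that $3N^2\le J\le M$.
Put $\zeta=2J^2/M$.
Then $k_i\le\zeta$ for $i\le J$, and $\zeta z\le J/6$.
Chernoff's bound gives
\[
\varphi(z)\le e^{\zeta z}\prod_{i=1}^M\frac{k_i}{k_i+\zeta}\le e^{J/6}2^{-J}\le e^{-J/2}\le e^{-M/(25z)}.\qedhere
\]
\end{proof}

\emph{Step 1: the perturbation.}
Put
\[
T=\log n,\qquad N=\lceil(100\,T\log T)^{1/3}\rceil,\qquad\eps_n=e^{-11N^2}.
\]
This $\eps_n$ has the size stated in the theorem.
For $t_1>0$ and $t_2\ge0$, let
\[
y=1/t_1,\qquad z=\log t_1+t_1-t_2 .
\]
Let $f$ be $t_1$, $z$ or $1$, according as the chosen coordinate is $\kappa$, $\beta$ or $\mu$.
Since $\deg P_k\le k-3$ in Lemma~\ref{lem:hidden}, we can write
\[
f\cdot\Bigl\{1+\sum_ky^kP_k(z)\Bigr\}=f+y\,Q(y,yz),
\]
where $Q$ is a real polynomial bounded by $e^{10N^2}$ on the closed unit polydisc.

Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $[0,9]$ and $1$ on $[10,\infty)$.
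Fix a smooth function $\chi_1$ that equals $1$ on $[-1/8,1/8]$ and $0$ outside $[-1/4,1/4]$.
With $\chi=\chi_0(t_1)\chi_1(t_2/t_1-1)$, define
\[
\psi(t_1,t_2)=\eps_n\,\chi\,\{f+y\,Q(y,yz)\},\qquad
C_n^*(\bv u)=u_1\cdots u_d\,\exp\psi(-\log u_1,-\log u_2),
\]
where $\psi=0$ for $t_1\le9$.

\emph{Step 2: $C_n^*$ is a copula.}
On the support of $\chi$ we have $0<y\le1/9$ and $|yz|\le1/2$, and the first and second derivatives of $y$ and $yz$ are bounded.
There we also have $f=O(t_1)$, the first and second derivatives of $f$ are bounded, and those of $\chi$ are $O(1/t_1)$.
By Cauchy's estimates for $Q$, the derivatives $\partial_1\psi$, $\partial_2\psi$ and $\partial_1\partial_2\psi$ are uniformly $O(e^{-N^2})$.

The mixed derivative of $u_1u_2e^{\psi}$ with respect to $u_1$ and $u_2$ is
\[
e^{\psi}\{(1-\partial_1\psi)(1-\partial_2\psi)+\partial_1\partial_2\psi\},
\]
which is positive for large $n$.
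The margins are uniform because $\psi=0$ when $t_1=0$ or $t_2=0$.
Also $|\psi|\le(t_1+t_2)/2$, so $u_1u_2e^\psi$ extends continuously by zero to $u_1u_2=0$.
Thus $u_1u_2e^\psi$ is a bivariate copula, and $C_n^*$ is a copula.

\emph{Step 3: $C_n^*\in\LB$.}
Take $\bv p=(0,1,0,\dots,0)$, $t_j=t+h_j$, $x=t^{-1/2}$ and $\bv\eta=x(\bv h-\bv p\log t)$.
Since $B\ge7$, we have $\chi=1$ at all points considered in Definition~\ref{def:class}(ii).
At these points,
\[
\log C_n^*=-d\,t-\bv1^\top\bv h+\eps_nf+\eps_n\,y\,Q(y,yz).
\]
The drift cancels the term $\log t$ in $z$, and we find
\[
y=\frac{x^2}{1+x\eta_1},\qquad yz=\frac{x^2\log(1+x\eta_1)+x(\eta_1-\eta_2)}{1+x\eta_1}.
\]
These functions are holomorphic on the polydisc of Definition~\ref{def:class}(i), where $|y|\le|x|$ and $|yz|\le1$.
The three choices of $f$ equal
\[
t+h_1,\qquad\log t+h_1-h_2+\log(1+x\eta_1),\qquad1 .
\]
So \eqref{eq:model} holds exactly, with $G_S=\eps_nyQ(y,yz)$ in the first and third cases, and with $\eps_n\log(1+x\eta_1)$ added in the second.
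The triples are $(d-\eps_n,0,0)$, $(d,\eps_n,0)$ and $(d,0,\eps_n)$, respectively.
The copula $\Pi$ satisfies \eqref{eq:model} with the same drift, $G_S=0$ and triple $(d,0,0)$.

\emph{Step 4: the maxima are indistinguishable.}
On the diagonal $t_1=t_2=t$ we have $z=\log t$ and $y=e^{-z}$.
Therefore, for $t\ge9$,
\[
\psi(t,t)=\eps_n\,\chi_0(t)\,f\,\varphi(\log t),\qquad f\in\{t,\log t,1\}.
\]
The function $t\mapsto\psi(t,t)$ is thus nonnegative and nondecreasing on $[0,\infty)$.
Lemma~\ref{lem:hidden}(ii) gives $\psi(T,T)\le Te^{-4T}\le n^{-3}$.

The diagonals of $C_n^*$ and $\Pi$ differ by $u^d(e^{\psi(t,t)}-1)$, where $t=-\log u$.
This is a product of two monotone functions, so its total variation on $[1/n,1]$ is at most $2(e^{\psi(T,T)}-1)=O(n^{-3})$.
Under either copula, the event $\{M_1\le1/n\}$ has probability at most $2n^{-d}\le2n^{-2}$.
Hence the two laws of $M_1$ are within $O(n^{-2})$ in total variation, and the two laws of $(M_1,\dots,M_n)$ are within $O(1/n)$.

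The events that an estimator is at distance less than $\eps_n/2$ from each of the two parameter values are disjoint.
This gives the assertion on estimation.
Under \ref{A4}, the laws of the data for $(\Pi,\Pi)$ and $(\Pi,C_n^*)$ are also within $O(1/n)$ in total variation, and the first pair is tail equivalent.
This gives the assertion on testing. \qed

\end{document}
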